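# SIMULATED ANNEALING WITHOUT DETAILED BALANCE: CRITICAL COOLING AND A SHARP SMOOTHNESS THRESHOLD FOR COORDINATE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Simulated Annealing on a compact metric space when the candidate distribution is only comparable to a fixed Feller kernel, so that it may be singular, non-reversible and history dependent. We assume two regularity conditions, and that the points which no candidate improves form a set of zero length with respect to the uphill cost. For nonincreasing schedules we then find the critical cooling constant and a set towards which the algorithm converges under slower cooling. For symmetric neighbourhoods these are Hajek's depth and the set of global minima. For coordinate search on $[0,1]^n$ the assumptions hold for every objective of class $C^{n-1}$. This exponent is sharp: for $n\ge2$ and $\alpha<1$ there are a $C^{n-2,\alpha}$ objective and a fixed bounded bias for which no cooling schedule gives global convergence. In the plane, any constant preference for positive steps, however small, defeats the algorithm on some convex piecewise linear function.

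*Key words and phrases.* Global convergence, Simulated Annealing, Lyapunov function, virtual energy, Morse–Sard theorem.

## 1. Introduction

Consider a continuous function $f$ on a compact metric space $(A,d)$, normalized by $\min f=0$, and write $A^\star=f^{-1}(0)$. At time $t$, Simulated Annealing (SA) draws a candidate $y$ and moves there from the current point $x$ with probability $\exp(-(f(y)-f(x))^+/\beta_t)$. The temperatures $\beta_t>0$ tend to zero and form the *cooling schedule*. The basic question is which candidate mechanisms and schedules drive the process $X_t$ towards $A^\star$.

Tarłowski [17] treats this question without symmetry or density assumptions on the candidates. Under a continuity condition he proves that every schedule works, provided that each point outside $A^\star$ is improved by a candidate with positive probability. Let us call a point without this property a *trap*. SA was designed to escape from traps, so it is natural to ask what happens when there are traps outside $A^\star$.

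On a finite set the answer is classical. If the neighbourhood graph is connected and symmetric, Hajek's theorem [10] says that a nonincreasing schedule works iff $\sum_t e^{-d^\star/\beta_t}=\infty$, where $d^\star$ is the largest depth of a non-global minimum. The probabilities with which neighbours are proposed play no role. For directed graphs, $f$ is replaced by a virtual energy [4, 18, 19]. On continuous spaces, sufficient conditions are given in [1, 3, 8, 9, 12], mostly under minorization or symmetry assumptions. For diffusions see [6, 11] and, in the non-gradient case, [13]. We know of no published critical constant for singular non-reversible candidates, such as coordinate search with adaptively chosen directions.

This paper finds the constant. It also shows that the irrelevance of the proposal probabilities depends on the smoothness of $f$. Take coordinate search on $[0,1]^n$, $n\ge2$, and let the probabilities be biased by bounded factors which may depend on the whole past.

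- If $f\in C^{n-1}$ and $\beta_t$ is nonincreasing, then SA converges to $A^\star$ when $\limsup\beta_t\log t>d^\star$ and fails when $\limsup\beta_t\log t<d^\star$.
- For each $\alpha<1$ there are $f\in C^{n-2,\alpha}$ and a fixed bias for which SA fails under every cooling schedule.

The reason for failure is that crossing a narrow valley may take about $1/\beta_t$ accepted steps. A bounded bias per step then competes with the Boltzmann factor. The positive statement follows from Theorem 2, which holds on compact metric spaces under conditions (A)–(C) below and allows directed neighbourhoods and uncountably many inequivalent traps. We do not decide the borderline case $\limsup\beta_t\log t=d^\star$.

Several ideas are borrowed. Observing a process near its stable states is the method of Freidlin and Wentzell [7], who assume finitely many classes of such states. Balance of exponential orders across cuts comes from Connors and Kumar [4], see also [15]. The zero length condition, and its verification through Morse's lemma [14], are modelled on the study of the Mather quotient in [5]. The counterexample for $n\ge3$ starts from an arc of Whitney's type [20].

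Section 2 introduces the virtual energy, and Section 3 states the general theorem. Section 4 establishes the smoothness threshold. Sections 5 and 6 contain the probabilistic estimates, which Section 7 combines into the proof of Theorem 2. The statements of Section 2 are proved in the Appendix.

## 2. Traps and Virtual Energy

Fix a Markov kernel $Q$ on $A$ which is Feller, that is, $x\mapsto Q(x,\cdot)$ is weakly continuous. We use the following notions.

1. A *move* is a pair $(x,y)$ with $y\in\operatorname{supp}Q(x,\cdot)$. The moves are *symmetric* if the reverse of each move is a move. This restricts only the supports of $Q$.
2. A *path* is a sequence $x_0,\dots,x_l$, $l\ge0$, whose consecutive pairs are moves. Its *cost* is $\sum_k\Delta(x_k,x_{k+1})$, where $\Delta(x,y)=(f(y)-f(x))^+$.
3. $\Phi(x,y)$ is the infimum of the costs of paths from $x$ to $y$, and $\delta(x,y)=\Phi(x,y)+\Phi(y,x)$. Both satisfy the triangle inequality.
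4. A function $\psi\colon A\to\mathbb R$ is *dominated* if $\psi(y)-\psi(x)\le\Phi(x,y)$ for all $x,y$. For example, $f$ is dominated.
5. $K=\{x\colon Q(x,\{f<f(x)\})=0\}$ is the set of *traps*. It contains $A^\star$, and it is compact by the Feller property.

A set has *zero length* if it has countable covers with arbitrarily small sums of $\delta$-diameters. Our first two assumptions are:

- **(A)** $\Phi$ is finite and continuous on $A\times A$;
- **(B)** $K$ has zero length.

**Observation 1.** *Assume (A) and (B).*

1. *For each $x\in A$ there is a trap $z$ with $\Phi(x,z)=0$.*
2. *If $|g(x)-g(y)|\le\delta(x,y)$ on $K$, then $g(K)\subset\mathbb R$ is compact and Lebesgue null.*
3. *Each compact subset of $K$ splits into finitely many disjoint compact sets with arbitrarily small sum of $\delta$-diameters.*

A *chain* is any sequence $z_0,\dots,z_l$ of traps, $l\ge1$. Given $W\colon K\to[0,\infty)$, its *height* is $\max_{k<l}\,(W(z_k)+\Phi(z_k,z_{k+1}))$. Let $H(x,y)$ be the infimum of the heights of chains from $x$ to $y$. In analogy with the finite case [18], we call $W$ a *virtual energy* if $\inf W=0$ and $H$ is symmetric.

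For a virtual energy, $W(y)\le H(y,x)=H(x,y)\le W(x)+\Phi(x,y)$. Hence the formula
$$W(y)=\min_{x\in K}\,(W(x)+\Phi(x,y))\tag{2.1}$$
extends $W$ to a dominated, and so continuous, function on $A$. If $K$ is split into nonempty sets $B$ and $B'$, every chain from one to the other has a step across the split. The symmetry of $H$ therefore gives
$$H_B:=\inf_{x\in B,\,y\in B'}(W(x)+\Phi(x,y))=\inf_{x\in B,\,y\in B'}(W(y)+\Phi(y,x)).\tag{2.2}$$
Put
$$K^\star=\{x\in K\colon W(x)=0\},\qquad \Theta(x)=\inf_{z\in K^\star}H(x,z),\qquad d^\star=\sup_{x\in K}\,(\Theta(x)-W(x)).$$

**Theorem 1.** *Assume (A) and (B).*

1. *There is exactly one virtual energy $W$. Its extension (2.1) vanishes only on $K^\star$.*
2. *If the moves are symmetric, then $W=f$, $K^\star=A^\star$ and $d^\star=\sup_A(\bar f-f)$. Here $\bar f(x)$ is the infimum of $\max_kf(x_k)$ over paths from $x$ to $A^\star$.*

In the second case $d^\star$ is Hajek's depth. In general, the proof obtains $W$ as a limit of the Freidlin–Wentzell tree formula over finite subsets of $K$.

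## 3. Main result and conclusions

Fix $\kappa\in(0,1]$. An $A$-valued process $X_t$, adapted to a filtration $\mathcal F_t$, is an *annealing process* with deterministic temperatures $\beta_t>0$ if, for all $t$ and all Borel sets $F$,
$$\kappa\int_Fe^{-\Delta(X_t,y)/\beta_t}Q(X_t,dy)\le P(X_{t+1}\in F\mid\mathcal F_t)\le 1_F(X_t)+\frac1\kappa\int_Fe^{-\Delta(X_t,y)/\beta_t}Q(X_t,dy).\tag{3.1}$$
This covers SA in which the conditional law of the candidate lies between $\kappa Q(X_t,\cdot)$ and $\kappa^{-1}Q(X_t,\cdot)$. Within these bounds the law may be chosen by any rule, and no Hastings correction is made. The initial distribution is arbitrary.

An index $k\ge1$ is a *record* of a real sequence $a_0,a_1,\dots$ if $a_k>\max_{j<k}a_j$. The last assumption concerns only the Markov chain $\xi_k$ with kernel $Q$.

- **(C)** For each continuous $\psi$ and each $\varepsilon>0$, the following holds for all large $N$, uniformly in $\xi_0$: the probability that $\psi(\xi_0),\dots,\psi(\xi_N)$ has at least $\varepsilon N$ records is at most $\varepsilon^N$.

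**Theorem 2.** *Assume (A), (B) and (C). Let $X_t$ be an annealing process with a nonincreasing cooling schedule, and let $\lambda=\limsup_{t\to\infty}\beta_t\log t\in[0,\infty]$.*

1. *If $\lambda>d^\star$, then $Ed(X_t,K^\star)\to0$.*
2. *If $\lambda<d^\star$, then $\liminf_t d(X_t,K^\star)>0$ with positive probability.*
3. *If $\beta_t\log t\to\lambda\in(d^\star,\infty)$, then $P(W(X_t)\ge w)\le t^{-w/\lambda+o(1)}$ for every $w>0$.*

Thus slow cooling solves the minimization problem if $K^\star\subset A^\star$, and does not solve it if $K^\star\cap A^\star=\varnothing$. Both $K^\star$ and $d^\star$ are determined by $f$ and the set of moves. Combining Theorems 1 and 2 gives the following conclusion.

**Theorem 3.** *Under the assumptions of Theorem 2, let the moves be symmetric and let $d^\star$ be Hajek's depth. If $\lambda>d^\star$, then $Ef(X_t)\to0$ and $Ed(X_t,A^\star)\to0$. If $\lambda<d^\star$, then $\liminf_tf(X_t)>0$ with positive probability.*

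## 4. Simulated Annealing on the Cube

In this section $A=[0,1]^n$. For $I\subset\{1,\dots,n\}$, let $R_I$ be the kernel which replaces the coordinates in $I$ by independent uniform variables. We call a Feller kernel $Q$ *admissible* if, for some $C,r_0>0$:

- **(Q1)** $Q\le C\sum_{I\ne\varnothing}R_I$;
- **(Q2)** two points which differ in exactly one coordinate, by at most $r_0$, form a move.

Examples are *coordinate search* $Q=\frac1n\sum_iR_{\{i\}}$, its local and block versions, and uniform sampling from a ball intersected with $A$. Smooth functions on $A$ are restrictions of equally smooth functions on $\mathbb R^n$.

**Theorem 4.** *Let $Q$ be admissible and $f\in C^{n-1}$. Then (A), (B) and (C) hold. Hence Theorem 2 applies, and so does Theorem 3 when the moves are symmetric. If all pairs at distance at most $r_0$ are moves, continuity of $f$ is enough.*

**Theorem 5.** *Let $Q$ be coordinate search. In both cases below $f$ has a unique minimizer $x^\star$, and SA satisfies (3.1) for some $\kappa>0$. Nevertheless, for every cooling schedule, monotone or not, and every initial distribution, $X_t$ does not converge to $x^\star$ in probability.*

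1. *Let $n=2$ and $p\in(\frac12,1)$. A uniformly chosen coordinate is increased with probability $p$, and decreased otherwise, by an amount uniform on $[0,1]$. Candidates outside $A$ are discarded. The objective is $f(x)=|x_1-x_2|+\mu(x_1+x_2)$, where $\mu>0$ is small enough in terms of $p$.*
2. *Let $n\ge3$ and $\alpha\in(0,1)$. The objective is a suitable $f\in C^{n-2,\alpha}$, and candidates come from a suitable Markov kernel independent of time and temperature.*

**Remark 1.** In the first example $f$ is convex, Hajek's depth is zero, and $K$ is the diagonal. So "zero length" in (B) cannot be relaxed to "finite length" in Theorem 3.

For Theorem 4 we need a version of Morse's vanishing lemma [14].

**Lemma 1.** *Let $\Omega\subset\mathbb R^k$ be open and let $g$ be a vector-valued $C^q$ function on $\Omega$, $q\ge0$. There are countably many $C^1$ maps $\phi$ from open balls of dimensions $j\le k$ into $\Omega$, those with $j=k$ being inclusions, such that each zero of $g$ has the form $\phi(u)$ with*
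$$g(\phi(v))=o(|v-u|^q)\quad\text{as }v\to u.\tag{4.1}$$

*Proof.* We use induction on $k+q$. If $k=0$ or $q=0$, inclusions suffice. Otherwise, the zeros with $Dg\ne0$ lie on countably many hypersurfaces with $C^q$ parametrizations $\chi$, and we apply the induction hypothesis to each $g\circ\chi$. For the remaining zeros we apply it to $Dg\in C^{q-1}$ and integrate along the segment from $u$ to $v$. □

*Proof of Theorem 4.* **Condition (A).** By (Q2), nearby points are joined by a *staircase* of at most $n$ short coordinate moves. So $\Phi$ is finite, and $\Phi(x,y)\to0$ uniformly as $|x-y|\to0$. The triangle inequality gives continuity.

**Condition (C).** Fix $\psi$. Let $\zeta_k$ be drawn from $R_{J_k}(\zeta_{k-1},\cdot)$. Let $a_l(m)$ be the supremum of $P(\psi(\zeta_1)<\dots<\psi(\zeta_m))$ over all $\zeta_0$ and all $J_1,\dots,J_m$ whose union $J$ has at most $l$ elements. We claim that $a_l(m)^{1/m}\to0$ as $m\to\infty$.

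This is clear for $l=0$. Given the claim for $l-1$ and $\varepsilon\in(0,1)$, choose $L$ with $a_{l-1}(L)\le\varepsilon^L$. Form $M=\lfloor m/L\rfloor$ consecutive blocks of $L$ indices, and call a block full if its sets $J_k$ cover $J$. If at least half of the blocks are not full, the Markov property bounds the probability by $\varepsilon^{LM/2}$. Otherwise it is at most $1/\lceil M/2\rceil!$, because the states at the ends of full blocks are independent and identically distributed. The claim follows.

Now expand the law of $\xi_1,\dots,\xi_N$ by (Q1), and sum over the possible positions of $\lceil\varepsilon N\rceil$ records. Since $R_IR_J=R_{I\cup J}$, the probability in (C) is at most $(2^{n+1}C)^Na_n(\lceil\varepsilon N\rceil)$. This decays faster than any exponential.

**Condition (B).** Two traps joined by moves in both directions have equal values of $f$, so their $\delta$-distance is zero. This settles the last assertion of the theorem and the case $n=1$.

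Let $n\ge2$. Let $\Omega$ be a relatively open face of the cube, possibly its interior, and let $g\in C^{n-2}$ be the gradient of $f|_\Omega$. By (Q2), $g=0$ on $K\cap\Omega$. Staircases give $\delta(x,y)\le|g(x)||x-y|+o(|x-y|)$ uniformly on $\Omega$. Hence $\delta(x,y)$ is at most the arc length integral of $|g|$ along any $C^1$ curve in $\Omega$ from $x$ to $y$.

Apply Lemma 1 with $q=n-2$. Wherever (4.1) holds,
$$\delta(\phi(u),\phi(v))=o(|v-u|^{n-1}).$$
Suppose that the domain of $\phi$ has dimension $1\le j\le n-1$, and let $\eta>0$. Each such $u$ is the centre of a ball of some radius $r_u\le1$ whose fivefold enlargement has an image of $\delta$-diameter at most $\eta r_u^j$. The Vitali covering lemma gives a disjoint subfamily whose enlargements cover all these $u$. For it, $\sum r_u^j$ is bounded independently of $\eta$. So the corresponding traps form a set of zero length. Dimension $j=0$ contributes countably many points.

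There remain the traps covered by inclusions with $j=n$. At such a trap $x$, all derivatives of $f$ of orders $1,\dots,n-1$ vanish. By Taylor's formula, $|f(y)-f(x)|\le\omega(|y-x|)$ for a nondecreasing function $\omega(r)=o(r^{n-1})$ independent of $x$.

Cover the cube by $O(\varepsilon^{1-n})$ boxes with side $\varepsilon$ in the first $n-1$ directions and side $r_0$ in the last. Let $x,y$ be two such traps in one box, and put $z=(x_1,\dots,x_{n-1},y_n)$. As $x$ is a trap,
$$f(x)\le f(z)\le f(y)+\omega(n\varepsilon).$$
Exchanging $x$ and $y$ gives $|f(x)-f(y)|\le\omega(n\varepsilon)$. The move from $x$ to $z$, followed by a staircase to $y$, now shows that $\delta(x,y)\le2n\,\omega(n\varepsilon)$. The diameters therefore sum to $o(1)$ as $\varepsilon\to0$. □

Both counterexamples rest on one drift criterion.

**Lemma 2.** *Let $X_t$ be an annealing process with an admissible kernel. Let $\Psi$ be bounded, Borel, and continuous at two points $x^\star,x^\circ$ with $\Psi(x^\circ)>\Psi(x^\star)$. Suppose that, for a neighbourhood $O$ of $x^\star$, numbers $a_t\ge0$, $C>0$ and all large $t$,*
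$$E(\Psi(X_{t+1})-\Psi(X_t)\mid\mathcal F_t)\ge a_t\,(1-C1_{\{X_t\notin O\}}).$$
*Then $X_t$ does not converge to $x^\star$ in probability.*

*Proof.* Suppose that it does. Then $E\Psi(X_{t+1})-E\Psi(X_t)\ge a_t/2$ for large $t$, so $\sum a_t<\infty$. Put $3\eta=\Psi(x^\circ)-\Psi(x^\star)$. By Lemma 3 below, the event $E_s=\{\Psi(X_s)>\Psi(x^\star)+2\eta\}$ has positive probability for arbitrarily large $s$. Choose such an $s$ with $C\sum_{t\ge s}a_t<\eta$. Then $E(\Psi(X_t)\mid E_s)\ge\Psi(x^\star)+\eta$ for all $t\ge s$, a contradiction. □

Below, $\mathcal Lg(x)$ is the expected increment of $g$ in one step from $x$ at a small temperature $\beta$. Positive constants $c,C$ may change from line to line and do not depend on $x$ or $\beta$.

*Proof of Theorem 5(1).* Write $s=x_1+x_2$ and $u=x_1-x_2$. By symmetry we may assume $u\ge0$ at the current point. Let $\mu\le\frac12$. The four steps of length $h$ are:

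| step | new $u$ | cost $\Delta$ |
|---|---|---|
| $x_1$ up | $u+h$ | $(1+\mu)h$ |
| $x_2$ down | $u+h$ | $(1-\mu)h$ |
| $x_2$ up | $u-h$ | $((1+\mu)h-2u)^+$ |
| $x_1$ down | $u-h$ | $((1-\mu)h-2u)^+$ |

A downward step of length $h$ has the same cost as the upward step of length $\frac{1-\mu}{1+\mu}h$ in the other coordinate. If $s\le1$ and the first stays in $A$, so does the second. Let $D_+$ be the sum of $\int he^{-\Delta/\beta}dh$ over the upward steps that stay in $A$. Changing variables, we get for $s\le1$
$$\mathcal Ls\ge\frac12\Big(p-(1-p)\Big(\frac{1+\mu}{1-\mu}\Big)^2\Big)D_+.$$
For small $\mu$ the bracket is positive. Thus $\mathcal Ls\ge0$ if $s\le1$, and $\mathcal Ls\ge c\beta^2$ if $s\le\frac12$. The table also shows that the increment of $s$ has second moment at most $C(u+\beta)^3$ everywhere.

Next consider $\mathcal L(u^2)$. The first two rows contribute at most $C\beta^2(u+\beta)$. In the last two rows, steps with $h\le u$ stay in $A$ and are accepted. They contribute $\frac12\int_0^uh(h-2u)\,dh=-u^3/3$. Steps with $u<h\le2u$ do not increase $u^2$. Steps with $h=2u+k$, $k>0$, contribute at most
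$$\int_0^\infty k(k+2u)\,e^{-((1-\mu)k-2\mu u)^+/\beta}\,dk\le C(u+\beta)(\mu u+\beta)^2,$$
with $C$ independent of $\mu$. For small $\mu$, Young's inequality gives $\mathcal L(u^2)\le-u^3/4+C\beta^3$.

Put $\Psi=-((1-s)^+)^2-\Lambda u^2$. For a large constant $\Lambda$, Taylor's formula yields
$$\mathcal L\Psi\ge2(1-s)^+\mathcal Ls-C(u+\beta)^3-\Lambda\mathcal L(u^2)\ge c\beta^21_{\{s\le1/2\}}-C\beta^3.$$
Lemma 2 applies with $x^\star=(0,0)$, $x^\circ=(\frac12,\frac12)$ and $a_t=c\beta_t^2/2$. □

*Proof of Theorem 5(2).* **Step 1: an arc and a norm.** Put $D=n-2+\alpha$. Assouad [2, Proposition 4.4] proved that, whenever $1<D<k$, there is an arc $z\colon[0,1]\to\mathbb R^k$ with
$$c|s-t|\le|z(s)-z(t)|^D\le C|s-t|.$$
Take $k=n-1$. After a similarity, the image $\Gamma$ lies in $[\frac14,\frac34]^n\cap\{\sum x_i=n/2\}$.

Let $u(v)=\sum v_i$ and $\theta=1/(4n)$. Define
$$\mathcal C_1=\{v\colon v_1\le0,\ |v_j|\le\theta|v_1|\text{ for }j\ge2\},\qquad\mathcal C_2=[0,\infty)^n,\qquad\mathcal C=\mathcal C_1\cup\mathcal C_2.$$
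On $\mathcal C$ we have $|v|\le2|u(v)|$. A *reduction* $v'$ of a nonzero $v\in\mathcal C$ changes one coordinate, as follows.

- If $v\in\mathcal C_2$, replace a largest coordinate $v_i$ by any number in $[0,v_i/2]$.
- If $v\in\mathcal C_1$ and $v_j<0$ for some $j\ge2$, replace $v_j$ by any number in $[\theta|v_1|/2,\theta|v_1|]$.
- For any other $v\in\mathcal C_1$, replace $v_1$ by any number in $[0,\theta|v_1|]$.

In each case $v'\in\mathcal C$ and $|u(v')|\le(1-\theta/3)|u(v)|$. Fix $\varepsilon>0$ so small that the norm $\|v\|=(u(v)^2+\varepsilon|v|^2)^{1/2}$ is at most $(1+\theta/6)|u(v)|$ on $\mathcal C$. Then $\|v'\|\le(1-\theta/6)|u(v)|$.

For $v\notin\mathcal C$, Euler's identity gives an $i$ with $v_i\,\partial_i\|v\|^2\ge2\|v\|^2/n$, and then $|v_i|\ge c\|v\|$. Here a reduction multiplies $v_i$ by any factor in $[1-2\sigma,1-\sigma]$. For a small constant $\sigma$ this gives $\|v'\|\le(1-c)\|v\|$. In all cases the new coordinate ranges over an interval of length at least $c\|v\|$.

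**Step 2: the test function.** Let $r(x)$ be the $\|\cdot\|$-distance from $x$ to $\Gamma$, and let $z(s(x))$ be a nearest point. Then
$$|s(y)-s(x)|\le C(r(x)+|x-y|)^D.\tag{4.2}$$
For constants $0<\Lambda_1\le1\le\Lambda_2$, put $G(v)=\Lambda_1\|v\|^D$ on $\mathcal C$ and $G(v)=\Lambda_2\|v\|^D$ elsewhere. As $G$ is lower semicontinuous,
$$\Psi(x)=\max_{t\in[0,1]}\big(t-G(x-z(t))\big)$$
is well defined and upper semicontinuous. Let $t$ be a maximizer and $v=x-z(t)$. We claim that, for $\Lambda_2$ large,
$$\|v\|\le2r(x),\qquad\|v'\|\le(1-c)\,r(x)\ \text{ for every reduction }v'.\tag{4.3}$$
For $v\in\mathcal C$ this follows from $|u(v)|\le r(x)$, which holds because $u$ is constant on $\Gamma$. For $v\notin\mathcal C$, comparison of $t$ with $s(x)$ gives $\Lambda_2(\|v\|^D-r(x)^D)\le t-s(x)\le C\|v\|^D$. So $\|v\|\le(1-C/\Lambda_2)^{-1/D}r(x)$, and (4.3) follows. In particular,
$$|\Psi(x)-s(x)|\le Cr(x)^D,\qquad|\Psi(y)-\Psi(x)|\le C(r(x)+|x-y|)^D.\tag{4.4}$$
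Thus $\Psi$ is continuous at each point of $\Gamma$, and $\Psi(z(t))=t$. There are two ways to increase $\Psi$.

(a) *If $x\in A\setminus\Gamma$, some coordinate line through $x$ contains an interval of points $y\in A$, of length at least $cr(x)$, on which*
$$|y-x|\le Cr(x),\qquad r(y)\le(1-c)r(x),\qquad\Psi(y)\ge\Psi(x)+cr(x)^D.$$
Indeed, take $y=z(t)+v'$. The new coordinate lies between $x_i$ and $z_i(t)$, or within $\theta$ of $z_i(t)$, so $y\in A$. Reductions preserve $\mathcal C$, so (4.3) gives $G(v')\le(1-c)^DG(v)$. Finally, $G(v)\ge\Lambda_1r(x)^D$.

(b) *For suitable $\Lambda_1$ and $C_1$: if $s(x)\le\frac12$, $h$ is small and $h\ge C_1r(x)$, then $y=x-he_1\in A$ and $\Psi(y)\ge\Psi(x)+ch^D$.*

To see this, put $t'=s(x)+c_1h^D$, with $c_1$ so small that $|z(t')-z(s(x))|\le\theta h/4$. For large $C_1$ we also have $|x-z(s(x))|\le\theta h/4$. Then $y\in A$ and $y-z(t')\in\mathcal C_1$, so $\Psi(y)\ge s(x)+(c_1-C\Lambda_1)h^D$. Choose $\Lambda_1$ small and then $C_1$ large, and use (4.4).

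**Step 3: the objective.** Let $\mu>0$ be small. Subdividing the cubes of a Whitney decomposition [16, Chapter VI], we obtain a smooth partition of unity $\{\phi_j\}$ on $\mathbb R^n\setminus\Gamma$ with the following properties. The supports have bounded overlap, each support containing $x$ has $\|\cdot\|$-diameter at most $\mu r(x)$, and $|\partial^k\phi_j|\le C_{k,\mu}r^{-|k|}$ for all multi-indices $k$. Choose $x^j\in\operatorname{supp}\phi_j$ and put
$$f=\sum_j\big(r(x^j)^D+\mu s(x^j)\big)\phi_j\ \text{ off }\Gamma,\qquad f(z(t))=\mu t.$$
By (4.2), $|f-r^D-\mu s|\le C\mu r^D$. Hence $f\ge0$, its only zero is $x^\star=z(0)$, and
$$\big|f(y)-f(x)-r(y)^D+r(x)^D\big|\le C\mu\,(r(x)+|x-y|)^D,\tag{4.5}$$
with $C$ independent of $\mu$.

For $|k|\ge1$ we have $\sum_j\partial^k\phi_j=0$, so $\partial^kf=O(r^{D-|k|})$ off $\Gamma$. Together with (4.5), this shows inductively that $f\in C^{n-2}$, with derivatives of orders $1,\dots,n-2$ vanishing on $\Gamma$. The derivatives of order $n-2$ are $\alpha$-Hölder. For $\|x-y\|\ge r(x)/2$ this follows from the bound $O(r^\alpha)$, and otherwise from the mean value theorem.

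Fix $\mu$ so small that (4.5) has two further consequences. First, the steps in (a) decrease $f$. Second, a coordinate step of length $h\ge4r(x)$ costs at least $ch^D$, since it ends at a point $y$ with $r(y)\ge h-r(x)$. Note also that the steps in (b) cost at most $Ch^D$.

**Step 4: the bias.** Draw $y$ from $Q(x,\cdot)$. If $\Psi(y)>\Psi(x)$, use $y$ as the candidate. Otherwise use $y$ with probability $\kappa$ and $x$ with probability $1-\kappa$. The resulting SA satisfies (3.1).

By (4.4) and Step 3, the steps which decrease $\Psi$ contribute at least $-C\kappa(r(x)^{D+1}+\beta^{1+1/D})$ to $\mathcal L\Psi(x)$. By (a), the other steps contribute at least $cr(x)^{D+1}$. If $s(x)\le\frac12$, they also contribute at least $c\beta^{1+1/D}$. This follows from (a) when $r(x)\ge\beta^{1/D}$, and otherwise from (b) with $C_1\beta^{1/D}\le h\le2C_1\beta^{1/D}$. These constants do not depend on $\kappa$. For small $\kappa$ we conclude that
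$$\mathcal L\Psi(x)\ge c\beta^{1+1/D}\big(1-C1_{\{s(x)>1/2\}}\big).$$
By (4.2), $s\le\frac12$ near $x^\star$. Lemma 2 applies with $x^\circ=z(1)$. □

## 5. Paths, Records and Excursions

From now on (A), (B) and (C) are assumed, although Lemma 3 needs none of them. All estimates are uniform over the processes satisfying (3.1) with given $f,Q,\kappa$. Conditioning on an event from $\mathcal F_s$ and shifting time by $s$ preserves (3.1). We may therefore use each estimate conditionally, starting from any finite stopping time.

**Lemma 3.** *Let $F$ be compact and $O$ open, and let $\inf_{y\in O}\Phi(x,y)<r$ for all $x\in F$. There are $N\ge1$ and $p>0$ such that, for every $b>0$, if $X_0\in F$ and $\beta_t\ge1/b$ for $t<N$, then $O$ is visited by time $N$ with probability at least $pe^{-br}$.*

*Proof.* The sequences $(x_0,\dots,x_l)$ with $\sum\Delta(x_k,x_{k+1})<r$ and $x_l\in O$ form an open subset of $A^{l+1}$. For each $x\in F$ and some $l$, this set contains a path from $x$. By the Feller property and backward induction along that path, the set has positive probability for the $Q$-chain started at $x$. This probability is lower semicontinuous in $x$. By compactness we may take $l\le N$ and the probability at least $p_0>0$. Now (3.1) gives the claim with $p=\kappa^Np_0$. □

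Condition (C) is used only in the next lemma. It prevents the process from climbing cheaply through many very small steps.

**Lemma 4.** *Let $\psi$ be dominated and $\varepsilon>0$. There is $C$ such that, for all $b>0$ and all $N$, if $\beta_t\le1/b$ for all $t$, then*
$$Ee^{b(\psi(X_N)-\psi(X_0))}\le Ce^{\varepsilon N}.$$

*Proof.* Put $m_k=\max_{j\le k}\psi(X_j)$ and $a_k=e^{b(m_k-m_{k-1})}-1$. Then
$$e^{b(\psi(X_N)-\psi(X_0))}\le\prod_{k=1}^N(1+a_k)=\sum_{I\subset\{1,\dots,N\}}\prod_{k\in I}a_k.$$
We have $a_k=0$ unless $k$ is a record, and $a_k\le e^{b\Delta(X_{k-1},X_k)}$ by domination. So (3.1) gives $E(a_k\mid\mathcal F_{k-1})\le1/\kappa$, which handles bounded $N$. For $0<\eta\le\kappa/4$, it also shows that the sets with $|I|<\eta N$ contribute at most $(e/(\kappa\eta))^{\eta N}$ to the expectation.

Let $|I|\ge\eta N$. Apply the upper bound in (3.1) at every step and expand into $2^N$ terms, according to whether each step stays put or uses $Q$. The acceptance factors cancel the bounds on the $a_k$, and deleting the steps that stay put does not change the number of records. By (C), $E\prod_{k\in I}a_k\le(2\eta/\kappa)^N$ for large $N$. All such $I$ together contribute at most $1$. It remains to take $\eta$ small. □

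**Lemma 5.** *Let $U\supset K$ be open and $\sigma=\min\{t\ge1\colon X_t\in U\}$.*

1. *There are $C,\theta>0$, independent of the temperatures, with $P(\sigma\ge u)\le Ce^{-\theta u}$ for all $u$.*
2. *Let $\psi$ be dominated and $\gamma>0$. If $b$ is large and $\beta_t\le1/b$ for all $t$, then*
$$E\big(e^{b(\psi(X_u)-\psi(X_0))}1_{\{\sigma\ge u\}}\big)\le e^{\gamma b}(u+2)^{-2},\qquad u=0,1,\dots$$
*In particular, $Ee^{b(\psi(X_{t\wedge\sigma})-\psi(X_0))}\le e^{\gamma b}$ for $0\le t\le\infty$.*

*Proof.* The open sets $\{x\colon Q(x,\{f<f(x)-a\})>a\}$ increase to $A\setminus K$ as $a\downarrow0$, so one of them contains $A\setminus U$. Outside $U$ the process thus decreases $f$ by more than $a$ with probability at least $\kappa a$. It cannot do so more than $\max f/a$ times in a row. This proves (1).

For (2), choose $L>0$ with $\theta L/2\ge\max\psi-\min\psi$. For $u>Lb$, part (1) bounds the expectation by $Ce^{-\theta u/2}$. For $u\le Lb$, use Lemma 4 with $\varepsilon=\gamma/(2L)$. The last assertion follows by summing over $u$. □

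## 6. A Lyapunov Inequality at Almost Constant Temperature

A *$(b,\rho)$-process* is an annealing process with $b\le1/\beta_t\le(1+\rho)b$ for all $t$. As in [17], the Lyapunov function need not decrease, but its growth is bounded uniformly in time.

**Proposition 1.** *For each $\varepsilon>0$ there are $\rho>0$ and $b_0$ such that every $(b,\rho)$-process with $b\ge b_0$ satisfies:*

1. *$E(e^{bW(X_t)}\mid\mathcal F_0)\le e^{b(W(X_0)+\varepsilon)}$ for all $t$;*
2. *$E(e^{bW(X_t)}\mid\mathcal F_0)\le e^{b\varepsilon}$ for all $t\ge e^{b(d^\star+\varepsilon)}$.*

It is enough to prove this with $\varepsilon$ replaced by a fixed multiple of it. We first set up a finite description of the process.

By Observation 1, $W(K)$ is covered by disjoint intervals $[a_k,a_k']$, $k=1,\dots,M$, of total length less than $\varepsilon$. We list them in increasing order and assume that each meets $W(K)$. Their preimages in $K$ are the *layers*. Put $\eta=\varepsilon/M$. Split the layers into disjoint nonempty compact *cells* $K_1,\dots,K_m$, whose $\delta$-diameters satisfy $\sum\delta_i<\eta$. Put
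$$W_i=\min_{K_i}W,\qquad\Phi_{ij}=\min_{K_i\times K_j}\Phi,\qquad\gamma=\frac{\eta}{5m}.$$
Choose open sets $U_i\supset K_i$ with disjoint closures, each closure lying within $\delta$-distance $\gamma/4$ of $K_i$. Let $U=\bigcup U_i$.

There are $N$ and $C_0$ such that the following hold for small $\rho$, large $b$ and $i\ne j$.

- **(T1)** From $U_i$, the set $U_j$ is visited within $N$ steps with probability at least $Ne^{-b(\Phi_{ij}+\delta_i+\gamma)}$.
- **(T2)** From $U_i$, the next visit to $U$ is in $U_j$ with probability at most $m^{-2}e^{-b(\Phi_{ij}-\gamma)}$.
- **(T3)** From any point, any given $U_i$ is visited within $e^{C_0b}$ steps with probability at least $\frac12$.

Here (T1) is Lemma 3 with $r=\Phi_{ij}+\delta_i+\gamma/2$, and (T3) follows by iterating Lemma 3 with $F=A$. For (T2), apply Lemma 5, with $\gamma/4$ in place of $\gamma$, to $\psi=\min_{x\in K_i}\Phi(x,\cdot)$. This function is at most $\gamma/4$ on $U_i$ and at least $\Phi_{ij}-\gamma/4$ on $U_j$.

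The point of the next lemma is that its error depends on $\sum\delta_i$ and not on the number of cells.

**Lemma 6.** *Let $T$ be a set of cell indices and $\tau=\min\{t\ge1\colon X_t\in\bigcup_{i\in T}U_i\}$. Let $n_j$ be the expected number of times $0\le t<\tau$ with $X_t\in U_j$. For large $b$:*

1. *if $T=\{i\}$ and $X_0\in U_i$, then $n_j\le e^{b(W_i-W_j+3\eta)}$;*
2. *if $T=\{i\colon W_i=0\}$ and $X_0\in U$, then $n_j\le e^{b(d^\star+3\eta)}$.*

*Proof.* By (T3) the $n_j$ are finite. Write $n_j=e^{b(g_j-W_j)}$ with $g_j\in[-\infty,\infty)$.

Let $B$ be a nonempty set of indices disjoint from $T$. We identify it with the union of its cells and write $U_B=\bigcup_{j\in B}U_j$. Consider the sequence of cell indices at the successive visits to $U$ during $[0,\tau]$. In this sequence, the number of exits from $B$ equals the number of entries into $B$ plus $1_{\{X_0\in U_B\}}$.

By (2.2) there are $j\in B$ and $k\notin B$ with $W_j+\Phi_{jk}\le H_B$. Suppose that $t<\tau$, $X_t\in U_j$, and $U_k$ is visited in the next $N$ steps. Then an exit is completed during those steps, no later than $\tau$. Each exit arises in this way from at most $N$ values of $t$. By (T1),
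$$E(\text{exits})\ge e^{b(g_j-\delta_j-\gamma-H_B)}\quad\text{for some }j\in B.$$
The second expression in (2.2) gives $W_k+\delta_k+\Phi_{kj}\ge H_B$ for all $k\notin B$ and $j\in B$. By (T2),
$$E(\text{entries})\le\max_{k\notin B}e^{b(g_k+\delta_k+\gamma-H_B)}.$$

Call $a\in\mathbb R$ *free* if $|a-g_j|>\delta_j+2\gamma$ for all $j$. The other numbers have measure at most $2\eta+4m\gamma<3\eta$. Suppose that $a$ is free, and that $B=\{j\colon g_j>a\}$ is nonempty and disjoint from $T$. The two estimates give
$$e^{b(a-H_B)}\big(e^{b\gamma}-e^{-b\gamma}\big)\le P(X_0\in U_B).$$
For large $b$ this implies
$$P(X_0\in U_B)>0\quad\text{and}\quad a<H_B.\tag{6.1}$$

In case (1), $g_i=W_i$. Choose a free $a\in(W_i,W_i+3\eta)$. Then $i\notin B$, so (6.1) forces $B=\varnothing$, which is the claim.

In case (2), $g_i\le0$ for $i\in T$. Fix $j$ and choose a free $a\in(W_j+d^\star,W_j+d^\star+3\eta)$. Then $B\cap T=\varnothing$. Take $x\in K_j$ with $W(x)=W_j$. If $j\in B$, every chain from $x$ to $K^\star$ leaves $B$. Hence $H_B\le\Theta(x)\le W_j+d^\star<a$, contrary to (6.1). Thus $g_j\le a$. □

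*Proof of Proposition 1.* Let $V_k$ be the union of the $U_i$ belonging to layer $k$, and let $V_{<k}=\bigcup_{h<k}V_h$. For $h<k$ and $u\ge1$, let $\pi_{hk}(u)$ be the supremum, over $(b,\rho)$-processes started in $V_h$, of
$$P(X_1,\dots,X_u\notin V_{<k},\ X_u\in V_k).$$
Let $Z$ count the visits to $U$ after time $0$ and before the return to $V_{<k}$. Lemma 6(1) gives $EZ\le me^{b(a_h'-a_k+3\eta)}$. On the displayed event, either $Z\ge u/b^2$, or two successive visits to $U$ in $[0,u]$ are more than $b^2$ steps apart. By Markov's inequality and Lemma 5(1),
$$\pi_{hk}(u)\le\frac{mb^2}{u}\,e^{b(a_h'-a_k+3\eta)}+Cue^{-\theta b^2}.$$
We sum this over $u\le e^{(C_0+1)b}$, where $\sum1/u=O(b)$. By (T3), the sum of $\pi_{hk}(u)$ over larger $u$ decays faster than any exponential in $b$. Thus, for large $b$,
$$\sum_{u\ge1}\pi_{hk}(u)\le M^{-1}e^{b(a_h'-a_k+4\eta)}.\tag{6.2}$$

Suppose that $X_0\in V_l$, and put $p_k=\sup_tP(X_t\in V_k)$. For $k>l$, decompose according to the last visit to $V_{<k}$. By (6.2),
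$$p_ke^{ba_k'}\le e^{b(a_k'-a_k+4\eta)}\max_{h<k}p_he^{ba_h'}.$$
For $k\le l$ we have $p_ke^{ba_k'}\le e^{ba_l'}$. Induction gives $p_ke^{ba_k'}\le e^{b(a_l'+5\varepsilon)}$ for all $k$. Now decompose according to the last visit to $U$ up to time $t$, and use Lemma 5(2):
$$Ee^{bW(X_t)}\le\sum_k\sum_{u\ge0}p_k\,e^{b(a_k'+2\gamma)}(u+2)^{-2}\le Me^{b(a_l'+5\varepsilon+2\gamma)}.$$
Since $a_l'\le W(X_0)+\varepsilon+\gamma$, this proves (1) with $7\varepsilon$ on $\{X_0\in U\}$. For a general start, stop at the first visit to $U$ and use Lemma 5(2) again. This gives (1) with $8\varepsilon$.

For (2), let $\tau$ be as in Lemma 6(2). That lemma and Lemma 5(1) give $E\tau\le Ce^{b(d^\star+3\varepsilon)}$ from every start. Iterating Markov's inequality, we get $P(\tau>t)\le2^{-e^{\varepsilon b}}$ for $t\ge e^{b(d^\star+5\varepsilon)}$ and large $b$. As $W(X_\tau)\le2\varepsilon$, part (1) applied from time $\tau$ yields $Ee^{bW(X_t)}\le e^{10\varepsilon b}+1$. □

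## 7. The Proof

*Proof of Theorem 2.* We must join infinitely many temperature ranges without adding up the errors of Proposition 1. The gaps in $W(K)$ make this possible.

Take $0<v<w$ with $[v,w]\cap W(K)=\varnothing$. By Observation 1, every open subinterval of $(0,\infty)$ contains such a pair. Let $U\supset K$ be an open set on which $W\notin[v,w]$. Let $0<\varepsilon\le(w-v)/3$, and let $\rho$ be as in Proposition 1 or smaller. Put
$$b_k=(1+\rho)^k,\qquad t_k=\min\{t\colon1/\beta_t\ge b_k\}.$$
The times $t_k\le t<t_{k+1}$ form *stage $k$*. Proposition 1 applies on $[t_k,t_{k+1}]$ with $b=b_k$, because the process can be continued after $t_{k+1}$ at temperature $1/b_k$.

For $s$ in stage $k$, put $s'=\min\{t\ge t_{k+1}\colon X_t\in U\}$. Let $k$ be large and $W(X_s)<v$. Use Proposition 1(1) up to time $t_{k+1}$ and Lemma 5(2) afterwards. For $s\le t\le\infty$ we obtain
$$P(W(X_{t\wedge s'})\ge w\mid\mathcal F_s)\le e^{b_k(v+2\varepsilon-w)}\le e^{-\varepsilon b_k}.\tag{7.1}$$
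Call $s,s',s'',\dots$ the *checkpoints*. They lie in strictly increasing stages. At each checkpoint after the first the process is in $U$, where $W<w$ implies $W<v$. So (7.1) can be iterated. With conditional probability at least $1-\sum_{j\ge k}e^{-\varepsilon b_j}$, we have $W<v$ at all checkpoints. Using (7.1) between checkpoints as well, we get
$$\sup_{t\ge s}P(W(X_t)\ge w\mid\mathcal F_s)\le2\sum_{j\ge k}e^{-\varepsilon b_j}\quad\text{on }\{W(X_s)<v\}.\tag{7.2}$$

**Part (1).** Take $w$ arbitrarily small, and require also $\varepsilon<\min\{v,\lambda-d^\star\}$. Infinitely many stages have more than $e^{b_k(d^\star+\varepsilon)}+1$ elements, since otherwise $\lambda\le d^\star+\varepsilon$. At the last time $s$ of such a stage, Proposition 1(2) gives $P(W(X_s)\ge v)\le e^{-b_k(v-\varepsilon)}$. Together with (7.2), this shows that $P(W(X_t)\ge w)\to0$. The function $W$ is continuous on the compact space $A$ and has zero set $K^\star$. Hence $Ed(X_t,K^\star)\to0$.

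**Part (2).** Adding a step at the start of a chain gives
$$\Theta(z)\le\max\{W(z)+\Phi(z,y),\,\Theta(y)\},\qquad y,z\in K.\tag{7.3}$$
Since $W(z)\le\Theta(y)+\Phi(y,z)$, it follows that $|\Theta(z)-\Theta(y)|\le\delta(y,z)$. So $\Theta(K)$ is null. As $\lambda<d^\star$, we can choose $x\in K$, a pair $v,w$ as above, and $h\notin\Theta(K)$ with
$$W(x)<v,\qquad v+\lambda<h<\Theta(x).$$
The compact sets $B=\{\Theta<h\}\supset K^\star$ and $B'=\{\Theta>h\}\ni x$ split $K$. The function
$$\psi(y)=\min_{z\in B'}\,(W(z)+\Phi(z,y))$$
is dominated and equals $W$ on $B'$. By (7.3) it exceeds $h$ on $B$.

Require also $5\varepsilon\le h-v-\lambda$. Take for $U$ the union of small disjoint neighbourhoods $U_B$ and $U_{B'}$, with $\psi>h$ on $U_B$ and $\psi<W+\varepsilon$ on $U_{B'}$. By the definition of $\lambda$, we may take $\rho$ so small that $t_{k+1}\le e^{b_k(\lambda+\varepsilon)}$ for large $k$.

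Let $O=U_{B'}\cap\{W<v\}$, an open set containing $x$. Suppose that $X_s\in O$, with $s$ in a late stage $k$. If $U_B$ is visited during $[s,s']$, then there is $t\in[s,t_{k+1})$ such that $X_t\in U_{B'}$ and the next visit to $U$ is in $U_B$. By Lemma 5(2) for $\psi$ and Proposition 1(1), this has conditional probability at most
$$\sum_{t=s}^{t_{k+1}-1}E\big(e^{b_k(W(X_t)+2\varepsilon-h)}\mid\mathcal F_s\big)\le e^{b_k(\lambda+v+4\varepsilon-h)}\le e^{-\varepsilon b_k}.$$
Combine this with (7.1). With conditional probability at least $1-2e^{-\varepsilon b_k}$, the process avoids $U_B$ during $[s,s']$ and $X_{s'}\in O$. Iterating over the checkpoints, we see that for large $k$ it avoids $U_B$ forever after $s$ with conditional probability at least $\frac12$. By Lemma 3, $P(X_s\in O)>0$ for arbitrarily large $s$. This proves (2).

**Part (3).** Fix $0<\varepsilon<\lambda-d^\star$ and put $b=1/\beta_{\lfloor t/2\rfloor}\sim\lambda^{-1}\log t$. For large $t$, Proposition 1(2) applies on $[\lfloor t/2\rfloor,t]$. It gives $P(W(X_t)\ge w)\le e^{-b(w-\varepsilon)}$ for every $w>0$. Since $\varepsilon$ is arbitrary, (3) follows. □

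## 8. Appendix

*Proof of Observation 1.* (1) Minimize $f$ on the compact set $\{y\colon\Phi(x,y)=0\}$. A minimizer admits no move which decreases $f$, so it is a trap.

(2) The function $g$ is continuous by (A), and it does not increase diameters.

(3) Take a countable cover with a small sum of $\delta$-diameters. Enlarge its members slightly to $\delta$-open sets, which are open by (A). Intersect them with the given compact set and pass to a finite subcover. Merging two intersecting members does not increase the sum of diameters. After finitely many mergers the members are disjoint and relatively open, hence compact. □

*Proof of Theorem 1.* **Existence.** Let $F\subset K$ be finite. For $x\in F$, take the least total $\Phi$-cost of a spanning tree of $F$ directed towards $x$. Subtract the minimum over $x$ and call the result $W_F(x)$. Let $\pi_b$ be the stationary law of the jump process on $F$ with rates $e^{-b\Phi(x,y)}$. By the Markov chain tree formula [7, Chapter 6], $-b^{-1}\log\pi_b\to W_F$ as $b\to\infty$. Stationary flows across a cut are equal in both directions, so $W_F$ satisfies (2.2) on $F$.

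The corresponding function $H_F$, defined by chains in $F$, is symmetric. Indeed, let $x\ne y$ and $h=H_F(x,y)$, and let $B$ consist of $y$ and all $z$ with $H_F(y,z)\le h$. If $x\notin B$, some step into $B$ has height at most $h$, while every step out of $B$ has height above $h$. This contradicts (2.2).

Take finite sets $F_k$ increasing to a dense subset of $K$. Extend each $W_{F_k}$ to $A$ as in (2.1), with the minimum over $F_k$. The extensions are dominated and have minimum zero, attained in $K$. By the Arzelà–Ascoli theorem a subsequence converges uniformly to some $W$.

Given a chain from $x$ to $y$, approximate its points by points of $F_k$. Use the symmetry of $H_{F_k}$ to find a chain in the opposite direction which is no higher, and attach $y$ and $x$ at its ends. By uniform convergence and (A), its $W$-height exceeds the original one by at most $o(1)$. So $H(y,x)\le H(x,y)$, and $W$ is a virtual energy.

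**Uniqueness.** Let $W,W'$ be virtual energies and $g=W-W'$. Then $|g(x)-g(y)|\le\delta(x,y)$, so $g(K)$ is compact and null. If $g$ is not constant on $K$, there are $a<a'$ such that the nonempty sets $B=\{g\le a\}$ and $B'=\{g\ge a'\}$ split $K$. Let $H_B$ and $H_B'$ be the values (2.2) for $W$ and $W'$. The first expression in (2.2) gives $H_B\le H_B'+a$, and the second gives $H_B\ge H_B'+a'$. This is impossible. So $g$ is constant, and it is zero by the normalization.

**The zero set.** Let $W(y)=0$, so that $\Phi(x,y)=0$ for some $x\in K^\star$. Suppose that $y\notin K$. A decreasing move from $y$, followed by Observation 1(1), gives a trap $z$ with $\Phi(x,z)=0$ and $f(z)<f(x)$. Then $H(z,x)=H(x,z)=0$. Hence there are chains from $z$ to $x$ along which each increase of $f$ is arbitrarily small. So $f(K)\supset[f(z),f(x)]$, contrary to Observation 1(2).

**Symmetric moves.** Reversing paths gives $f(x)+\Phi(x,y)=f(y)+\Phi(y,x)$. For $W=f$, a chain and its reverse thus have the same height, so $f|_K$ is the virtual energy. By the same identity and Observation 1(1), its extension (2.1) is $f$.

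Along a path of cost $r$ from $z$ we have $f\le f(z)+r$. This gives $\bar f\le\Theta$ on $K$. Conversely, let $x_0,\dots,x_l$ be a path from a trap to $A^\star$. Choose traps $z_k$ with $\Phi(x_k,z_k)=0$, $z_0=x_0$ and $z_l=x_l$. Then $f(z_k)+\Phi(z_k,x_k)=f(x_k)$, and so
$$f(z_k)+\Phi(z_k,z_{k+1})\le f(x_k)+\Delta(x_k,x_{k+1})=\max\{f(x_k),f(x_{k+1})\}.$$
Hence $\Theta=\bar f$ on $K$. Finally, for $x\in A$ and a trap $z$ with $\Phi(x,z)=0$, we have $f(z)\le f(x)$ and $\bar f(x)\le\max\{f(x),\bar f(z)\}$. The suprema of $\bar f-f$ over $A$ and over $K$ are therefore equal. □
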